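# A SHORT PROOF OF THE OPTIMALITY CONDITIONS BEHIND THE SECOND THEOREM OF WELFARE ECONOMICS WITH STOCK MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of the theorem of Bonnisseau–Lachiri [2] on necessary conditions for constrained Pareto optimality with stock markets. The setting is theirs: a finite event tree, one good per node, closed production sets, and locally non-satiated preferences satisfying Cornet's Condition (D). No convexity or smoothness is assumed. We parametrize the planner's choices by a convex set, and the proof then needs only nearest points and ordinary derivatives. We deduce the two-period Second Theorem of Welfare Economics when preferred sets are open, convex and monotone and every consumer desires present consumption. Two examples show that the weaker hypotheses of the two-period statement in [2] do not suffice.

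**Key words:** *constrained Pareto optimality, Drèze's Criterion, limiting normal cone, nearest points, second theorem of welfare economics*

**Mathematics Subject Classification:** 49J52, 90C26, 91B50

## 1 Introduction

Mathematically, the subject of this paper is a multiplier rule for a multi-objective problem with non-convex, non-smooth data. The problem is that of a planner who may redistribute freely at the initial date, but afterwards only through the stock markets. Its solutions are the constrained Pareto optima of Diamond [4] and Drèze [5]. (See Magill–Quinzii [8] for an account of the theory.)

We have two aims: (1) to prove the main result of Bonnisseau–Lachiri [2, Theorem 3.4] by elementary means, with the same hypotheses and conclusions, and (2) to derive from it a two-period Second Theorem of Welfare Economics.

That result describes the prices attached to a constrained Pareto optimum in terms of limiting normal cones. It sharpens an earlier version [1] stated with Clarke's cones. The proof in [2], the only one we know in this generality, has two layers. The first is an extremal principle for Lipschitz mappings, in the line of Jofré–Rivera [7] and Rockafellar–Wets [12], which is established with the sum and chain rules for limiting subgradients. The second is an application in eight steps. There, each feasibility equation receives a multiplier, the optimum is shown to give a boundary point of an image set, normal cones and a transposed Jacobian are computed, and degenerate multipliers are excluded.

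For aim (1), we observe that the feasibility equations need no multipliers. Consumption is a polynomial function of transfers, outputs, shares and stock prices. These instruments range over a *convex* set, provided that the technological constraints are counted among the planner's targets, together with the preferred sets. The two kinds of objects can then be handled separately. The non-convex targets enter only through nearest points, which give normal vectors by definition. The instruments enter only through an ordinary derivative along a segment. One penalized problem supplies both, and each optimality condition comes from one elementary move of the planner. In particular, the value of a firm is simply the highest of the consumers' valuations. No extremal principle, subgradient, separation theorem or calculus rule for normal cones is used.

The penalization itself is classical. Minimizing a distance plus a quadratic term and normalizing the residual is Mordukhovich's method of metric approximations [10]. The closest version is the proof of [11, Theorem 3.2]. A problem of this kind also underlies the extremal principle of [2], where the idea is credited to Cornet and Rockafellar. Related penalty proofs of smooth multiplier rules are given by McShane [9] and Haeser–Santos [6]. Translating the preferred sets by means of Condition (D) is taken from Cornet [3] and [2], and testing small reallocations is familiar from the differentiable theory [5, 8]. Our contribution is the arrangement described above, which lets this one device replace both layers of the earlier proof.

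For aim (2), we follow the reasoning of [2], but with two further assumptions: preferred sets are monotone, and every consumer, rather than just one, desires present consumption. Theorem 4.6 of [2] is stated without them and is false in that form. This does not affect the main result.

Section 2 contains the definitions from Non-Smooth Analysis. Section 3 presents the economy and states the main theorem. Section 4 treats two-period decentralization. The main theorem is proved in Section 5, which does not depend on Section 4.

## 2 Normal Cones and Nearest Points

All norms are Euclidean. We write $B(x,r)$ and $\bar B(x,r)$ for the open and closed balls, and $\bar X$ for the closure of $X$.

**Definition 2.1.** Let $x\in X\subset\mathbb R^N$.

(a) A vector $n$ is a *proximal normal* to $X$ at $x$ if $B(x+\alpha n,\alpha\|n\|)\cap X=\emptyset$ for some $\alpha>0$.

(b) The *(limiting) normal cone* $N_X(x)$ is the set of limits of sequences $(n^\nu)$, where $n^\nu$ is a proximal normal to $X$ at $x^\nu\in X$ and $x^\nu\to x$.

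**Remark 2.2.** (a) If $u$ is a point of $X$ nearest to $u+r$, then $\lambda r$ is a proximal normal to $X$ at $u$ for every $\lambda>0$. This is the definition with $\alpha=1/\lambda$.

(b) If $X$ is convex and $n\in N_X(x)$, then $n\cdot(x'-x)\le0$ for all $x'\in X$ [12, Theorem 6.9]. This standard fact is needed only in Section 4.

The qualification condition is due to Cornet [3]. We state it as it is used in [2, Section 5.1, Step 2].

**Definition 2.3.** A set $X\subset\mathbb R^N$ satisfies *Condition (D)* at $x\in\bar X$ if there are $d\in\mathbb R^N$ and $\varepsilon>0$ such that
$$td+\big(\bar X\cap\bar B(x,\varepsilon)\big)\subset X\qquad\text{for all }t\in\,]0,\varepsilon[.$$

## 3 Constrained Pareto Optima

We use the model of [2]. Let $\mathfrak D$ be a finite event tree with dates $0,\dots,T$, $T\ge1$, and root $\xi_0$. The sets of non-initial and of non-terminal nodes are $\mathfrak D^+$ and $\mathfrak D_-$, and $\mathfrak D^+_-$ is their intersection. A node $\xi$ has predecessor $\xi^-$ and set of immediate successors $\xi^+$. There is one good at each node.

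Consumer $i\in\{1,\dots,I\}$ has a consumption set $X^i\subset\mathbb R^{\mathfrak D}$ and an endowment $e^i\in\mathbb R^{\mathfrak D}$. Given $x\in\prod_kX^k$, the plans that $i$ strictly prefers to $x^i$ form a set $\mathcal P^i(x)\subset X^i$. Firm $j\in\{1,\dots,J\}$ chooses $y^j$ in its production set $Y^j\subset\mathbb R^{\mathfrak D}$, and $y(\xi)=(y^j(\xi))_j$ is the vector of dividends at $\xi$.

At $\xi\in\mathfrak D_-$, consumer $i$ holds a portfolio $a^i(\xi)\in\mathbb R^J_+$. The initial portfolios $a^i(\xi_0^-)\in\mathbb R^J_+$ are data, and $\sum_ia^i_j(\xi_0^-)=1$ for every $j$. In this section and in Section 5, a *stock price* is a family of vectors $q(\xi)\in\mathbb R^J$, $\xi\in\mathfrak D$, with $q(\xi)=0$ for $\xi\notin\mathfrak D^+_-$. Terms containing $q(\xi)$ thus disappear at the root and at the terminal nodes.

**Definition 3.1.** An allocation $(x,a,y)$, with $x^i\in X^i$, $a^i(\xi)\in\mathbb R^J_+$ and $y^j\in Y^j$, is *constrained feasible* if:

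(a) some stock price $q$ *finances* it, that is, for all $i$ and all $\xi\in\mathfrak D^+$,
$$x^i(\xi)-e^i(\xi)=y(\xi)\cdot a^i(\xi^-)+q(\xi)\cdot\big(a^i(\xi^-)-a^i(\xi)\big);$$

(b) $\sum_i\big(x^i(\xi_0)-e^i(\xi_0)\big)=\sum_jy^j(\xi_0)$;

(c) $\sum_ia^i_j(\xi)=1$ for all $j$ and all $\xi\in\mathfrak D_-$.

**Definition 3.2.** A constrained feasible allocation $(\bar x,\bar a,\bar y)$ is *constrained Pareto optimal* if no constrained feasible $(x,a,y)$ has $x^i\in\mathcal P^i(\bar x)$ for all $i$.

We abbreviate $\mathcal P^i(\bar x)$ to $P^i$, and we put $\bar a^i(\xi_0^-)=a^i(\xi_0^-)$. Here is the main result, Theorem 3.4 of [2].

**Theorem 3.3.** *Let $(\bar x,\bar a,\bar y)$ be a constrained Pareto optimal allocation, financed by $\bar q$. Suppose that every $Y^j$ is closed and that, for every $i$, $\bar x^i\in\bar P^i$ and $P^i$ satisfies Condition (D) at $\bar x^i$. Then there are vectors $\pi^1,\dots,\pi^I\in\mathbb R^{\mathfrak D}$, not all zero and with a common coordinate $\pi(\xi_0)$ at the root, and vectors $v(\xi)\in\mathbb R^J$, $\xi\in\mathfrak D_-$, such that:*

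*(i) for all $i$, $\ -\pi^i\in N_{\bar P^i}(\bar x^i)$;*

*(ii) for all $j$, $\ \Big(\pi(\xi_0),\big(\sum_i\pi^i(\xi)\,\bar a^i_j(\xi^-)\big)_{\xi\in\mathfrak D^+}\Big)\in N_{Y^j}(\bar y^j)$;*

*(iii) for all $j$ and all $\xi\in\mathfrak D^+_-$, $\ \sum_i\pi^i(\xi)\big(\bar a^i_j(\xi)-\bar a^i_j(\xi^-)\big)=0$;*

*(iv) for all $i$ and all $\xi\in\mathfrak D_-$,*
$$v(\xi)-m^i(\xi)\ge0\qquad\text{and}\qquad\bar a^i(\xi)\cdot\big(v(\xi)-m^i(\xi)\big)=0,$$
*where*
$$m^i(\xi)=\sum_{\eta\in\xi^+}\pi^i(\eta)\big(\bar q(\eta)+\bar y(\eta)\big)-\pi^i(\xi)\,\bar q(\xi)\in\mathbb R^J.\tag{3.1}$$

The proof is in Section 5. Condition (ii) is the multi-period form of Drèze's Criterion. The number $m^i_j(\xi)$ is the net value to consumer $i$ of buying firm $j$ at $\xi$. Condition (iv) therefore says that each firm is held only by those who value it most.

**Remark 3.4.** The radius in Definition 2.3 cannot be replaced by $t$. Take one consumer, one firm with $Y=\{0\}$, and $P=\mathbb R^{\mathfrak D}\setminus\{e\}$. The only feasible consumption is $e$, and the modified condition holds for any $d$ with $\|d\|>1$. Yet $N_{\bar P}(e)=\{0\}$.

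## 4 Stock Market Equilibria and the Second Theorem of Welfare Economics

In this section $T=1$. This restriction is needed, as the three-period example in [2, Section 4] shows. We write $a^i$, $v$, $m^i$ for $a^i(\xi_0)$, $v(\xi_0)$, $m^i(\xi_0)$.

Let $p\in\mathbb R^J$ be the price of the stocks at date 0, and let $\theta^i$ be a transfer added to $e^i(\xi_0)$. Given $\bar y$, the budget set of consumer $i$ consists of the pairs $(x^i,a^i)\in X^i\times\mathbb R^J_+$ with
$$\begin{aligned}x^i(\xi_0)-e^i(\xi_0)&\le\theta^i+\bar y(\xi_0)\cdot a^i(\xi_0^-)+p\cdot\big(a^i(\xi_0^-)-a^i\big),\\ x^i(\xi)-e^i(\xi)&\le\bar y(\xi)\cdot a^i\qquad(\xi\in\mathfrak D^+).\end{aligned}\tag{4.1}$$
The next definition is the two-period case of [2, Definitions 4.1 and 4.5].

**Definition 4.1.** Given transfers with $\sum_i\theta^i=0$, the element $(p,\bar x,\bar a,\bar y)$, with $\bar y^j\in Y^j$ for all $j$, is a *stock market equilibrium* if:

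(a) for each $i$, the budget set contains $(\bar x^i,\bar a^i)$ and contains no pair with $x^i\in P^i$;

(b) $\sum_i(\bar x^i-e^i)=\sum_j\bar y^j$, and $\sum_i\bar a^i_j=1$ for all $j$;

(c) there are $\pi^i\in\mathbb R^{\mathfrak D}_+\setminus\{0\}$, with a common coordinate $\pi(\xi_0)$, which satisfy (i), (ii) and (iv) of Theorem 3.3 with $v=\pi(\xi_0)p$.

**Theorem 4.2.** *Let $T=1$ and let $(\bar x,\bar a,\bar y)$ satisfy the hypotheses of Theorem 3.3. Suppose that, for every $i$, the set $P^i$ is open and convex, and that:*

*(A) $P^i+\mathbb R^{\mathfrak D}_+\subset P^i$;*

*(B) $P^i$ contains a plan obtained from $\bar x^i$ by raising only the consumption at $\xi_0$.*

*Then $(p,\bar x,\bar a,\bar y)$ is a stock market equilibrium for some $p\in\mathbb R^J$ and some transfers with $\sum_i\theta^i=0$.*

*Proof.* Take $(\pi^i)$ and $v$ from Theorem 3.3. By (i) and Remark 2.2(b), $\pi^i\cdot(x^i-\bar x^i)\ge0$ for all $x^i\in\bar P^i$. With (A), this gives $\pi^i\ge0$. Since $P^i$ is open, whenever $\pi^i\ne0$ we have
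$$\pi^i\cdot(x^i-\bar x^i)>0\qquad\text{for all }x^i\in P^i.\tag{4.2}$$
Some $\pi^i$ is nonzero, and (B) for that consumer yields $\pi(\xi_0)>0$. Hence every $\pi^i$ is nonzero, and (4.2) holds for all $i$.

Put $p=v/\pi(\xi_0)$, and choose $\theta^i$ so that the first constraint in (4.1) binds at $(\bar x^i,\bar a^i)$. By Definition 3.1, the other constraints bind as well, $\sum_i\theta^i=0$, and markets clear. Let $(x^i,a^i)$ be in the budget set. Subtract the binding constraints from (4.1), multiply by $\pi^i(\xi)\ge0$ and add. Using (iv), we get
$$\pi^i\cdot(x^i-\bar x^i)\le(m^i-v)\cdot(a^i-\bar a^i)=(m^i-v)\cdot a^i\le0.$$
So $x^i\notin P^i$ by (4.2). Condition (c) holds by construction. $\square$

Theorem 4.6 of [2] omits (A) and requires (B) of only one consumer. Its proof tacitly uses that all state prices are non-negative and that this consumer's price vector is nonzero. The examples below satisfy all the hypotheses of that statement, and show that neither of our two additions can be dropped. In both, there are two nodes, $X^i=\mathbb R^2$, $e^i=(1,1)$, and a single firm with $Y=\{(0,1)\}$. The preferred sets are open half-planes, so Condition (D) holds.

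**Example 4.3.** Two consumers have utilities $x(\xi_0)+x(\xi_1)$ and $x(\xi_1)$. Thus (A) holds for both, and (B) for the first. Let $\bar a^1=0$, $\bar a^2=1$, $\bar x^1=(1,1)$ and $\bar x^2=(1,2)$. This allocation is constrained Pareto optimal, because feasibility forces $x^2(\xi_1)\le2$. For any price and transfers, if consumer 2 can afford $(\bar x^2,1)$, then he can afford the better pair $((1-p,3),2)$. So the allocation is not an equilibrium allocation.

**Example 4.4.** A single consumer has utility $x(\xi_0)-x(\xi_1)$, so (B) holds and (A) fails. The only constrained feasible allocation has $\bar x=(1,2)$ and $\bar a=1$, and it is therefore optimal. At any price, the better pair $((1,1),1)$ is in the budget set.

## 5 Proof of Theorem 3.3

**STEP 1: Instruments and targets.** Let $Z$ be the set of all $z=(\tau,y,q,a)$ such that:

- $\tau\in\mathbb R^I$ and $\sum_i\tau^i=0$;
- $y\in(\mathbb R^{\mathfrak D})^J$ is arbitrary;
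- $q$ is an arbitrary stock price;
- $a^i_j(\xi)\ge0$ and $\sum_ia^i_j(\xi)=1$ for all $j$ and all $\xi\in\mathfrak D_-$.

The set $Z$ is closed and convex. The instruments $z$ give consumer $i$ the plan $c^i(z)$ defined by
$$c^i(z)(\xi)=e^i(\xi)+y(\xi)\cdot a^i(\xi^-)+q(\xi)\cdot\big(a^i(\xi^-)-a^i(\xi)\big)+\tau^i\,\mathbf 1_{\{\xi=\xi_0\}}.\tag{5.1}$$
Definition 3.1 says exactly that the constrained feasible allocations are the triples $(c(z),a,y)$ with $z\in Z$, $c^i(z)\in X^i$ and $y^j\in Y^j$. In particular, $\bar x=c(\bar z)$ for some $\bar z=(\bar\tau,\bar y,\bar q,\bar a)\in Z$. Let $d^i$ be the direction given by Condition (D) for $P^i$, and put
$$G(z)=(c(z),y),\qquad C=\prod_i\bar P^i\times\prod_jY^j,\qquad d=(d^1,\dots,d^I,0,\dots,0).$$
The map $G$ is polynomial, and the closed set $C$ contains $\bar u=G(\bar z)=(\bar x,\bar y)$.

**STEP 2: One minimization.** For $t>0$, let $(z_t,u_t)$ minimize
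$$\|G(z)-td-u\|+\|z-\bar z\|^2\qquad\text{over }(z,u)\in Z\times C.$$
A minimizer exists because this function is continuous and has bounded sublevel sets. Put $r_t=G(z_t)-td-u_t$. Comparison with $(\bar z,\bar u)$ gives
$$\|r_t\|+\|z_t-\bar z\|^2\le t\|d\|.$$
Hence $z_t\to\bar z$ and $u_t\to\bar u$ as $t\to0$.

For small $t$, we have $r_t\ne0$. Otherwise $G(z_t)=u_t+td$, so that $y_t^j\in Y^j$ for all $j$ and, by Condition (D), $c^i(z_t)\in P^i\subset X^i$ for all $i$. This would contradict constrained Pareto optimality. Along some sequence $t\to0$, the unit vectors $n_t=r_t/\|r_t\|$ therefore converge to a unit vector, which we write as
$$n=(-\pi^1,\dots,-\pi^I,\rho^1,\dots,\rho^J),\qquad\pi^i,\rho^j\in\mathbb R^{\mathfrak D}.$$

**STEP 3: Varying $u$, then $z$.** Keep $z=z_t$ fixed. By minimality, each of the $I+J$ components of $u_t$ is a point of its factor of $C$ nearest to the corresponding component of $u_t+r_t$. Remark 2.2(a) and Definition 2.1(b) give
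$$-\pi^i\in N_{\bar P^i}(\bar x^i),\qquad\rho^j\in N_{Y^j}(\bar y^j).\tag{5.2}$$
This proves (i).

Now keep $u=u_t$ fixed. Since $r_t\ne0$, the objective is differentiable in $z$ at $z_t$. For $z\in Z$, the segment from $z_t$ to $z$ lies in $Z$, so the derivative along it is non-negative:
$$n_t\cdot DG(z_t)(z-z_t)+2(z_t-\bar z)\cdot(z-z_t)\ge0.$$
Set $W(z)=-n\cdot G(z)=\sum_i\pi^i\cdot c^i(z)-\sum_j\rho^j\cdot y^j$. In the limit,
$$\nabla W(\bar z)\cdot(z-\bar z)\le0\qquad\text{for all }z\in Z.\tag{5.3}$$

**STEP 4: The planner's four moves.** We apply (5.3), changing one kind of instrument at a time. The partial derivatives of $W$ at $\bar z$ are read from (5.1).

*Transfers.* We have $\partial W/\partial\tau^i=\pi^i(\xi_0)$. A transfer between two consumers can go in either direction, so all the $\pi^i(\xi_0)$ are equal. Call their value $\pi(\xi_0)$.

*Outputs.* Each $y^j(\xi)$ is a free variable, so $\partial W/\partial y^j(\xi)=0$, that is,
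$$\rho^j(\xi)=\sum_i\pi^i(\xi)\,\bar a^i_j(\xi^-)\qquad(\xi\in\mathfrak D).$$
At the root, the right side is $\pi(\xi_0)$. With (5.2), this proves (ii). The same formula shows that the $\pi^i$ are not all zero, since $n\ne0$.

*Stock prices.* For $\xi\in\mathfrak D^+_-$, the variable $q^j(\xi)$ is free, so
$$0=\partial W/\partial q^j(\xi)=\sum_i\pi^i(\xi)\big(\bar a^i_j(\xi^-)-\bar a^i_j(\xi)\big).$$
This is (iii).

*Shares.* For $\xi\in\mathfrak D_-$, we have $\partial W/\partial a^i_j(\xi)=m^i_j(\xi)$, the number defined in (3.1). Handing consumer $i$'s holding of firm $j$ at $\xi$ to consumer $k$ keeps $z$ in $Z$. Therefore
$$\bar a^i_j(\xi)\big(m^k_j(\xi)-m^i_j(\xi)\big)\le0\qquad\text{for all }i,k.$$
Define $v^j(\xi)=\max_km^k_j(\xi)$. Then $v^j(\xi)\ge m^i_j(\xi)$, with equality whenever $\bar a^i_j(\xi)>0$. This is (iv), and the proof is complete. $\square$
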